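# Uniform locality of rhythms in a one-dimensional stochastic neural field, and its failure at frequency zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Xu observed numerically that spike count correlations decay along a chain of excitatory and inhibitory populations. We study how much of this observation holds for all parameters. Consider a chain, or an array with a fixed number of rows, with bounded drive rates. We prove that the activity of a population in any bounded frequency band away from zero decorrelates from all distant activity at least as fast as a power of the distance. Weak coupling is not assumed, and the constants do not depend on the length of the chain. Frequency zero cannot be included: for fixed neuronal and synaptic parameters, and a uniform drive chosen according to the distance, spike counts at any prescribed distance can have correlation close to one. Our proof also shows that, given the activity outside a space-time box of radius $r$, expected spike counts are nearly constant over time lags $o(\sqrt{\log r})$. This order is optimal in a wider class of chains driven by Poisson clocks.

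## 1. Introduction

Models of cortical activity range from detailed descriptions of single cells to equations for a few population averages. Markovian integrate-and-fire networks [8] lie between these extremes. They are simple enough to be analyzed, yet they produce the partially synchronized spike volleys associated with the Gamma rhythm. Li and Xu [9] placed such networks on an array, coupled nearest neighbors, and proved that every finite array is exponentially ergodic.

A main finding of [9] is numerical. On a chain of 22 populations, spike count correlations decay quickly with distance in five example networks. The authors relate this to the locality of the Gamma rhythm, and ask how far correlated activity can spread. Their ergodic theorem does not answer the question, because its constants depend on the array. Noise and one-dimensionality alone do not guarantee mixing either: Gács [4] constructed a noisy one-dimensional system that remembers its initial state forever.

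This paper has two aims. The first is to prove that the *rhythm* is local for all parameters, including the five networks of [9], when the number of rows is fixed and the drives are bounded (Theorem 3.1). An observer who sees every spike at distance at least $r$, at all past and future times, can predict at most a polynomially small part of the band-passed activity of a population. The reason is that the sequence of states depends only on the order of neighboring events. This order can be preserved while the event times in a large region are shifted.

The second aim is to show, by two examples, where this statement stops. Theorem 4.1 shows that no decay bound with the same uniformity holds for the unfiltered spike counts used in [9]. Theorem 4.2 shows that our logarithmic estimate for time lags cannot be improved in the general class of chains covered by the proof.

The closest earlier results are those of Mountford [12] and Ramírez and Varadhan [14]. They showed that in one-dimensional finite-range particle systems with bounded rates, every limit point of the law is stationary, so that time-periodic laws are impossible. See [6] for reversible systems and [7] for long-range counterexamples. These results concern long times. We need decay in *distance* in the stationary state, with a rate, and the neural field has unbounded jump rates. To our knowledge such an estimate is new, even for bounded rates. The loss of coherence of noisy oscillations in low dimensions was predicted heuristically in [5].

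Our proof is a Mermin–Wagner argument for time translations. It follows the entropy method of Pfister [13] and gives a bound of the type found by McBryan and Spencer [10]. The idea of adapting a deformation to the configuration, so that it respects hard constraints, is due to Richthammer [15]; see also Miłoś and Peled [11]. Here the constraints are the orders of neighboring events, and a left-to-right construction makes the deformation explicit.

Section 2 describes the model. Section 3 states and proves the decay estimates. Section 4 gives the two examples, and Section 5 concludes.

## 2. Stochastic model of a strip of neural populations

### 2.1. Model description

We recall the model of [9]. An array with $M$ rows and $N$ columns has a population at each site $x$. A population consists of $N_E$ excitatory and $N_I$ inhibitory neurons. Each voltage lies in $\{-M_r,\dots,V_{\rm th}-1\}\cup\{\mathcal R\}$. Let $Q,Q'\in\{E,I\}$.

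- A type $Q$ neuron at $x$ receives external kicks at the times of a Poisson process of rate $\lambda_x^Q>0$. Each kick raises its voltage by one.
- On reaching $V_{\rm th}$, a neuron fires and enters the refractory state $\mathcal R$, where it ignores all kicks. It returns to $0$ after an exponential time of mean $\tau_R$.
- A spike of a type $Q'$ neuron sends a kick to each type $Q$ neuron, independently, with probability $P_{QQ'}$ in the same population and $\rho_{QQ'}$ in the nearest-neighbor populations.
- This kick is pending for an independent exponential time of mean $\tau_{QQ'}$. It then raises (if $Q'=E$) or lowers (if $Q'=I$) the voltage by $S_{QQ'}$. Non-integer sizes are rounded at random, and the voltage stops at $-M_r$.

The voltages and the numbers of pending kicks form a Markov process. By [9, Theorem 3.1], it has a unique invariant law $\pi$, under which the number of pending kicks has finite mean. From every initial state, its law converges to $\pi$ in total variation. That theorem is stated for delays depending only on $Q'$, and its proof is unchanged here.

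### 2.2. Parameters and notation

Assume that all drive rates are at most $\lambda_{\max}$. We call

$$M,\quad N_E,\quad N_I,\quad \lambda_{\max},\quad \tau_R,\quad (\tau_{QQ'})$$

the *clock parameters*. Unless stated otherwise, the constants in Section 3 depend only on these and on any quantities shown as subscripts. In particular they do not depend on $N$, the connection probabilities, the synaptic strengths or the pattern of drives.

Let $N_x(I)$ be the number of spikes of population $x$ in the time interval $I$. For a function $\psi$, put

$$X_x(\psi)=\sum_{\text{spikes of }x}\psi(\text{time of the spike}),\qquad \|\psi\|=\int_{\mathbb R}\sup_{|s-t|\le1}|\psi(s)|\,dt .$$

The norm $\|\cdot\|$ is translation invariant. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. All results of Section 3 remain true if one counts only the excitatory, or only the inhibitory, spikes of $x$.

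In the stationary state, let $\sigma_T(x)$ be the standard deviation of $N_x([0,T))$. Let $\operatorname{cov}_T(x,y)$ be its covariance with $N_y([0,T))$.

## 3. Decay of spatial correlation and proofs

### 3.1. Statement of results

Fix a population $x$. Let $\mathcal F_r$ be generated by all spikes, with their neurons and times, that occur either at least $r$ columns from $x$ or at a time $|t|\ge r$.

**Theorem 3.1.** *Let $r\ge2$. Suppose that the field is stationary, or that it starts at a time $t_*\le-r$ from a state without pending kicks.*

*(a) For $0<\omega_0<\omega_1$ there is $\alpha=\alpha_{\omega_0,\omega_1}>0$ with the following property. If $\psi$ is a real Schwartz function whose Fourier transform is supported in $\{\omega_0\le|\omega|\le\omega_1\}$, then*

$$\big\|\mathbb E[X_x(\psi)\mid\mathcal F_r]\big\|_2\le C_\psi\, r^{-\alpha}.$$

*(b) For all $T>0$ and $s\in\mathbb R$,*

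$$\big\|\mathbb E\big[N_x([s,s+T))-N_x([0,T))\mid\mathcal F_r\big]\big\|_2\le C_T\,\frac{1+|s|}{\sqrt{\log r}} .$$

Part (a) also bounds $|\mathbb E X_x(\psi)|$. Thus a synchronized initial state without pending kicks loses its phase at a polynomial rate, uniformly in $N$. In the stationary state we obtain two corollaries.

**Corollary 3.2.** *Suppose that the field is stationary and all drive rates are at least $\lambda_{\min}>0$. Let $y$ be $r\ge2$ columns from $x$, and let $Y$ be any nonconstant square-integrable function of the spike train of $y$. For $\psi\ne0$ as in Theorem 3.1(a),*

$$|\operatorname{corr}(X_x(\psi),Y)|\le C_\psi r^{-\alpha},\qquad \big|\operatorname{corr}\big(N_x([0,T))-N_x([T,2T)),\,Y\big)\big|\le \frac{C_T}{\sqrt{\log r}} .$$

*Here $C_\psi$ and $C_T$ also depend on $\lambda_{\min}$, $V_{\rm th}$ and $M_r$.*

**Corollary 3.3.** *In the stationary field, let $x$ and $y$ be $r\ge2$ columns apart. For every integer $k\ge1$,*

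$$|\operatorname{cov}_T(x,y)|\le\sigma_T(y)\Big(\frac{\sigma_{kT}(x)}{k}+\frac{C_T\,k}{\sqrt{\log r}}\Big).$$

*In particular, if $\sigma_{kT}(x)^2\le Fk$ for all $k$, then $|\operatorname{cov}_T(x,y)|\le C_{T,F}(\log r)^{-1/6}$.*

So unfiltered spike counts can stay correlated at large distances only if the firing rate of a single population fluctuates on arbitrarily long time scales.

### 3.2. Probabilistic preliminaries

We use the following general framework. Each *block* $b\in\mathbb Z$ carries an independent Poisson process $\eta_b$ of points $p=(t_0,\dots,t_d,u)$, with intensity

$$\kappa(dp)=\Lambda\,dt_0\prod_{j=1}^d\mu_je^{-\mu_j(t_j-t_0)}\mathbf 1_{\{t_j>t_0\}}\,dt_j\;du,\qquad u\in[0,1].$$

The point is *born* at $t_0$ and *rings* at each of $t_0,\dots,t_d$. Its mark $u$ identifies it and supplies independent random choices for its rings. The mean number of rings per block and unit time is $\nu=(d+1)\Lambda$.

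A *clocked chain* starts from a fixed state at a time $t_*$ and changes only at rings. The $j$th ring of a point of mark $u$ in block $b$ applies a measurable update determined by $(b,j,u)$, and may emit one labelled spike. Updates of blocks at distance at least two read and write disjoint sets of variables. All but finitely many blocks do nothing.

The number of rings of a block in a unit interval is at most $d+1$ times a Poisson variable of mean at most $\nu$. Minkowski's inequality therefore gives

$$\Big\|\sum_{\text{rings of blocks }-1,0,1}|g(t)|\Big\|_4\le C\|g\|. \tag{3.1}$$

**Lemma 3.4.** *Started from a state without pending kicks, the neural field is a clocked chain whose blocks are pairs of consecutive columns. The numbers $\Lambda,d,\mu_j$ depend only on the clock parameters.*

*Proof.* Give each neuron $i$ a drive clock and a recovery clock of rate $1/\tau_R$. For each possible target, also give it a synaptic clock whose rate is the reciprocal of the corresponding mean delay. These Poisson clocks belong to the block of $i$. Superpose the clocks of a block and add idle points to reach a common birth rate $\Lambda$. The mark records which clock rang. Attach to every point $5(N_E+N_I)$ delayed rings for each of the four mean delays.

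When $i$ fires, put a *fresh* kick on each selected synapse. A fresh kick takes effect at the next ring of its synaptic clock, unless the recovery clock of $i$ rings first. In that case $i$ leaves $\mathcal R$, and each fresh kick of $i$ is reassigned to its own delayed ring, of the correct rate, of the point just born. Delayed rings that carry no kick do nothing.

A neuron cannot fire twice without a recovery ring in between, so a synapse holds at most one fresh kick. By lack of memory, each pending kick takes effect at the correct rate. A ring makes at most one neuron fire, and involves only its own column and the two adjacent columns. Columns in nonadjacent blocks are at distance at least three. ∎

**Lemma 3.5.** *Let $\varphi_b$ be increasing homeomorphisms of $\mathbb R$, equal to the identity outside a bounded subinterval of $[t_*,\infty)$. Suppose that*

$$\varphi_{b+1}(t)=\varphi_b(t)\quad\text{for every $b$ and every ring time $t$ of block } b. \tag{3.2}$$

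*Move each ring of block $b$ from $t$ to $\varphi_b(t)$. Then every ring emits the same spike as before, or no spike if it emitted none.*

*Proof.* Let $t$ and $t'$ be ring times of blocks $b$ and $b+1$. Then $t<t'$ if and only if $\varphi_b(t)=\varphi_{b+1}(t)<\varphi_{b+1}(t')$. So the order of two rings in equal or adjacent blocks is preserved. The old order can be changed into the new one by successively swapping consecutive rings that are out of order. Each such pair lies in nonadjacent blocks, so the swap changes neither their spikes nor the resulting state. ∎

**Lemma 3.6.** *Let $w$ be a compactly supported Lipschitz function with $|w'|\le1/2$. Let $\Phi$ move every ring of $\eta_b$ from $t$ to $t+w(t)$, and put*

$$Z(w,\eta_b)=\prod_{p\in\eta_b}z(p),\qquad z(p)=\prod_{j=0}^d\big(1+w'(t_j)\big)\prod_{j=1}^de^{-\mu_j(w(t_j)-w(t_0))}.$$

*Then, for every measurable $H\ge0$,*

$$\mathbb E[H(\Phi\eta_b)Z(w,\eta_b)]=\mathbb EH(\eta_b),\qquad -\mathbb E\log Z(w,\eta_b)\le\nu\int (w')^2 .$$

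*Proof.* Take a bounded interval containing the support of $w$. The points with a ring in this interval form a set of finite $\kappa$-measure, which $\Phi$ maps bijectively onto itself. All other points are fixed and have $z=1$. A change of variables gives $\int g(\Phi p)z(p)\,d\kappa=\int g\,d\kappa$. Conditioning on the number of points in that set proves the identity.

Each coordinate $t_j$ has intensity $\Lambda\,dt$, so the terms $w(t_j)-w(t_0)$ integrate to zero. Hence

$$\mathbb E\log Z=\nu\int\log(1+w')\ge\nu\int\big(w'-(w')^2\big)=-\nu\int(w')^2 .\qquad∎$$

### 3.3. Proof of main results

Write $Q(R)=\{(b,t):|b|\le R,\ |t|\le R\}$. In a clocked chain, let $\mathcal G_r$ be generated by the labels and times of the spikes emitted by rings outside $Q(r)$. Fix a set of labels that are emitted only by blocks $-1,0,1$, and let $X(\psi)$ be the sum of $\psi$ over the times of these spikes. For $a>0$ define

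$$U\psi(t)=\psi(t+a),\qquad B=\tfrac12(I+U).$$

The operator $B$ is a contraction for $\|\cdot\|$. The next proposition says that, as seen from outside $Q(r)$, the spike train has been smoothed by a random walk with about $\log r$ steps.

**Proposition 3.7.** *There are $a_0,r_0,C>0$, depending only on $\Lambda,d,(\mu_j)$, such that the following holds. Let $r\ge r_0$, $t_*\le-r$ and $0<a\le a_0$, and let $\psi$ be supported in $[-\sqrt r,\sqrt r]$. Then, with $m=\lfloor(\log r)/10\rfloor$,*

$$\big\|\mathbb E[X(\psi)\mid\mathcal G_r]\big\|_2\le C\big(\|B^m\psi\|+r^{-1/8}\|\psi\|\big).$$

*Proof.* Throughout, $r$ is large and $a\le1$. Put

$$\delta=\min\{1,1/(16\nu)\},\qquad \ell=\lfloor r^{1/5}\rfloor,\qquad R_k=4^k\sqrt r .$$

Let $n$ be the largest integer with $R_{n+1}\le r$. Then $n/2\ge m$ and $2^{-n/2}\le2r^{-1/8}$. The shells $D_k=Q(R_{k+1})\setminus Q(R_k)$, $1\le k\le n$, are disjoint.

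**Step 1: a deformation in each shell.** Let $F$ equal $1$ on $[-2,2]$, equal $0$ outside $[-3,3]$, and be linear in between. Define

$$f_b^k(t)=F(b/R_k)F(t/R_k),\qquad \chi_b(t)=\big(1-\delta^{-1}\operatorname{dist}(t,\text{rings of block }b)\big)_+ ,$$

and

$$v_b^k(t)=f_b^k(t)-\sum_{j=1}^{\ell}\big(f^k_{b-j+1}(t)-f^k_{b-j}(t)\big)\prod_{i=1}^j\chi_{b-i}(t).$$

The value $v_b^k(t)$ depends only on the rings of blocks $b-\ell,\dots,b-1$ within $\delta$ of $t$. Moreover,

$$v^k=1\ \text{on }Q(2R_k-\ell),\qquad v^k=0\ \text{off }Q(3R_k+\ell),\qquad |v_b^k-f_b^k|\le\ell/R_k. \tag{3.3}$$

At a ring time $t$ of block $b$ we have $\chi_b(t)=1$. Shifting the index in the sum for $v^k_{b+1}$ then gives

$$v^k_{b+1}(t)-v^k_b(t)=\big(f^k_{b-\ell+1}(t)-f^k_{b-\ell}(t)\big)\prod_{i=1}^{\ell}\chi_{b-i}(t). \tag{3.4}$$

Let $J_b(t)$ be the largest $j\le\ell$ such that blocks $b-1,\dots,b-j$ all ring within $\delta$ of $t$. By independence of the blocks, $\mathbb P(J_b(t)\ge j)\le(2\delta\nu)^j\le8^{-j}$.

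The $j$th product in $v_b^k$ is $(j/\delta)$-Lipschitz, and it vanishes near $t$ if $j>J_b(t)$. The difference multiplying it is at most $R_k^{-1}$ in absolute value and is $R_k^{-2}$-Lipschitz. Hence, almost everywhere,

$$|(v_b^k)'(t)|\le\frac{(1+J_b(t))^2}{\delta R_k}\,\mathbf 1_{D_k}(b,t). \tag{3.5}$$

**Step 2: the change of measure.** For $\zeta\in\{0,1\}^n$ put

$$\varphi_b^\zeta(t)=t+a\sum_{k=1}^n\zeta_kv_b^k(t).$$

Since $J_b\le\ell$, (3.5) gives $|(\varphi^\zeta_b)'-1|\le1/2$. Let $\Gamma_\zeta\eta$ be the configuration obtained by applying $\varphi_b^\zeta$ to the rings of each block $b$. Set

$$Z_k=\prod_bZ(av_b^k,\eta_b),\qquad Z^\zeta=\prod_kZ_k^{\zeta_k}.$$

The derivatives $(v^k)'$ have disjoint supports. So $Z^\zeta$ is exactly the product over blocks of the densities that Lemma 3.6 associates with $\varphi^\zeta_b$.

The map $\varphi_b^\zeta$ depends only on blocks to the left of $b$. We may therefore apply Lemma 3.6 to one block at a time, from right to left, and obtain

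$$\mathbb E[H(\Gamma_\zeta\eta)Z^\zeta]=\mathbb EH(\eta). \tag{3.6}$$

In particular $\mathbb EZ_k=1$. The shell $D_k$ has area at most $CR_k^2$, so Lemma 3.6 and (3.5) give

$$-\mathbb E\log Z_k\le\nu a^2\sum_b\int\mathbb E\big[(v^k_b)'(t)^2\big]\,dt\le Ca^2 .$$

By Pinsker's inequality we can fix $a_0\le1$ so that, for $a\le a_0$ and every $k$,

$$\mathbb E|Z_k-1|\le1/10. \tag{3.7}$$

**Step 3: the deformation preserves the spikes.** Consider two exceptional events.

- $L(h)$: some point with a ring in $Q(r)$ has a delay $t_j-t_0>h$.
- $K(h)$: for some $|t|\le r$, there are $\ell$ consecutive blocks in $[-r,r]$ that all ring within $h$ of $t$.

Let $G$ be the complement of $L(\ell)\cup K(\delta)$. A first moment bound gives $\mathbb P(L(\ell/2))\le Cr^2e^{-c\ell}$. A union bound over a time grid of mesh $\delta$ gives $\mathbb P(K(3\delta))\le Cr^2(8\delta\nu)^\ell\le Cr^22^{-\ell}$. The sum of these probabilities is at most $r^{-4}$.

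Each $\varphi_b^\zeta$ preserves $[-r,r]$ and changes lengths by a factor in $[1/2,3/2]$. By (3.3), for $|b-b'|\le\ell$,

$$|\varphi^\zeta_b-\varphi^\zeta_{b'}|\le\sum_k3\ell/R_k\le\delta .$$

Thus $\eta\notin G$ implies $\Gamma_\zeta\eta\in L(\ell/2)\cup K(3\delta)$, and (3.6) gives

$$\mathbb E[Z^\zeta\mathbf 1_{G^c}]\le r^{-4}. \tag{3.8}$$

On $G$, the right side of (3.4) vanishes, so (3.2) holds and Lemma 3.5 applies. Rings outside $Q(r)$ do not move, and rings inside stay inside. Rings in $Q(R_1)$ are translated by $a|\zeta|\le n\le R_0$, where $|\zeta|=\sum_k\zeta_k$. By monotonicity, no other ring of blocks $-1,0,1$ is moved into the support of $\psi$. Consequently, on $G$, for every $\mathcal G_r$-measurable $Y$,

$$Y\circ\Gamma_\zeta=Y,\qquad X(\psi)\circ\Gamma_\zeta=X(U^{|\zeta|}\psi). \tag{3.9}$$

**Step 4: averaging the deformations.** Let $Y$ be $\mathcal G_r$-measurable with $\|Y\|_2=1$. Apply (3.6) to $X(\psi)Y$ and average over $\zeta$. By Hölder's inequality for the measure $Z^\zeta\,d\mathbb P$, together with (3.1) and (3.8), the contribution of $G^c$ is at most $Cr^{-1}\|\psi\|$. By (3.9), the contribution of $G$ is

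$$\mathcal M=\mathbb E\Big[\mathbf 1_G\,Y\,X\Big(\prod_{k=1}^n\frac{I+Z_kU}{2}\,\psi\Big)\Big].$$

Put $p_k=\min\{1,Z_k\}$, $q_k=|Z_k-1|/2$ and $e_k=\mathbf 1_{\{Z_k>1\}}$. Then

$$\frac{I+Z_kU}{2}=p_kB+q_kU^{e_k},\qquad p_k+q_k=\frac{1+Z_k}2 .$$

Expanding the product gives

$$\prod_k\frac{I+Z_kU}{2}\,\psi=\sum_{A\subset\{1,\dots,n\}}w_A\psi_A,\qquad w_A=\prod_{k\in A}p_k\prod_{k\notin A}q_k .$$

Here $\psi_A$ is a translate of $B^{|A|}\psi$. It is determined by the $Z_k$ and is supported in $[-2R_0,2R_0]$.

Since $\sum_Aw_A=2^{-n}\sum_\zeta Z^\zeta$, equations (3.6) and (3.9) imply $\mathbb E[\mathbf 1_GY^2\sum_Aw_A]\le1$. The Cauchy–Schwarz inequality now gives

$$\mathcal M^2\le\sum_A\mathbb E\big[\mathbf 1_Gw_AX(\psi_A)^2\big]\le\sum_A\mathbb E'\big[w_AX(\psi_A)^2\big], \tag{3.10}$$

where $\mathbb E'$ is expectation conditioned on $L(\ell)^c$.

Under this conditioning the points still form a Poisson process, with the long-delay points that ring in $Q(r)$ removed. By (3.3), only points born in $Q(3R_k+2\ell)\setminus Q(2R_k-2\ell)$ contribute a nontrivial factor to $Z_k$. These factors depend only on points born in

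$$Q(3R_k+5\ell)\setminus Q(2R_k-5\ell)\subset D_k .$$

The rings of blocks $-1,0,1$ during $[-2R_0,2R_0]$ come from points born in $Q(R_1)$. So these rings and $Z_1,\dots,Z_n$ are mutually independent under $\mathbb E'$. Bound $|X(\psi_A)|$ by the sum of $|\psi_A|$ over these rings, condition on the $Z_k$, and use (3.1). This yields

$$\mathbb E'\big[w_AX(\psi_A)^2\big]\le C\,\|B^{|A|}\psi\|^2\prod_{k\in A}\mathbb E'p_k\prod_{k\notin A}\mathbb E'q_k .$$

We have $\mathbb E'p_k\le1$ and $\mathbb E'(p_k+q_k)\le(1-r^{-4})^{-1}$, and (3.7) gives $\mathbb E'q_k\le1/16$. The sets with $|A|\ge n/2$ therefore contribute at most $C\|B^m\psi\|^2$ to (3.10). The other sets contribute at most

$$C\,2^n16^{-n/2}\|\psi\|^2=C\,2^{-n}\|\psi\|^2 .$$

Taking the supremum over $Y$ proves the proposition. ∎

*Proof of Theorem 3.1.* Number the blocks so that block $0$ contains $x$. By (3.1), we may assume that $r$ is large. Then $\mathcal F_r\subset\mathcal G_{r/3}$, and we use Proposition 3.7 with radius $r/3$.

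Its estimate passes to the stationary field by letting $t_*\to-\infty$. Indeed, for each fixed $t$, the law of the process on $[-t,\infty)$ converges in total variation. Bounded $\mathcal F_r$-measurable variables depending on such a half-line are dense in $L^2(\mathcal F_r)$, and (3.1) supplies uniform integrability.

(a) Cutting $\psi$ off outside $[-\sqrt{r/3},\sqrt{r/3}]$ changes $\|\psi\|$, $\|B^m\psi\|$ and $X_x(\psi)$, the last in $L^2$, by less than any power of $1/r$. Take $a=\min\{a_0,\pi/\omega_1\}$ and $g=B^m\psi$. Then

$$\hat g(\omega)=\hat\psi(\omega)\Big(\frac{1+e^{ia\omega}}2\Big)^m .$$

On the support of $\hat\psi$, the factor in parentheses has modulus at most $\beta=\cos(a\omega_0/2)<1$. Therefore

$$\|g\|\le C\sup_t(1+t^2)|g(t)|\le C\int\big(|\hat g|+|\hat g''|\big)\le C_\psi m^2\beta^{m-2}.$$

Any positive $\alpha<\min\{1/8,\,-(\log\beta)/10\}$ works.

(b) By (3.1) we may assume that $0<|s|\le\sqrt{\log r}$. Put $k=\lceil|s|/a_0\rceil$ and $a=|s|/k$. The relevant function is $\psi=\pm(U^k-I)h$, where $h$ is the indicator of an interval of length $T$. Unimodality of the binomial coefficients gives

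$$\|B^m\psi\|\le k\|h\|\,2^{-m}\sum_j\Big|\binom mj-\binom m{j-1}\Big|=2k\|h\|\,2^{-m}\binom m{\lfloor m/2\rfloor}\le\frac{C_T(1+|s|)}{\sqrt m}.\qquad∎$$

*Proof of Corollary 3.2.* Both observables have the form $X_x(\psi)$ with $\int\psi=0$, so they have mean zero. By Theorem 3.1, it suffices to bound $\mathbb EX_x(\psi)^2$ below, uniformly in $N$ and $t_*$.

Choose an interval $I$ on which $\psi\ge c>0$, and a neuron $i$ of $x$. Let $E_k$ be the following event. The only rings of blocks $-1,0,1$ in $I$ are $k$ repetitions of one recovery ring of $i$ followed by $V_{\rm th}+M_r$ drive rings of $i$. In addition, the delayed rings of these points occur after a fixed time, so late that they contribute at most $1$ to the sum in (3.1) with $g=\psi$.

The probability of $E_k$ has a uniform positive lower bound for each $k$. On $E_k$, neuron $i$ fires at least $k$ times in $I$. The points without a ring in $I$ are independent of $E_k$. Thus

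$$\mathbb E[X_x(\psi)\mid E_k]\ge ck-1-C\|\psi\| .$$

Fix $k$ so that the right side exceeds $1$. Then $\mathbb EX_x(\psi)^2\ge\mathbb P(E_k)$. ∎

*Proof of Corollary 3.3.* Write

$$N_x([0,T))=\frac1kN_x([0,kT))+\frac1k\sum_{j=0}^{k-1}\Big(N_x([0,T))-N_x([jT,(j+1)T))\Big).$$

Take covariances with $N_y([0,T))$. Use the Cauchy–Schwarz inequality for the first term and Theorem 3.1(b) for the others. For the last assertion take $k=\lceil(\log r)^{1/3}\rceil$, and bound $\sigma_T(y)$ by (3.1). ∎

## 4. Examples that limit the decay estimates

### 4.1. Long-range correlation at frequency zero

The first example is a chain that alternates between silence and self-sustained activity. Take

$$M=1,\qquad S_{EE}=V_{\rm th},\qquad P_{EE}=\rho_{EE}=1,$$

and set all other connection probabilities to zero. Fix $V_{\rm th}$, $M_r$, $N_I$ and the time constants arbitrarily. All drive rates equal a number $\lambda\in(0,1]$.

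**Theorem 4.1.** *For every $T,\varepsilon>0$ there is $N_E$ with the following property. For every $r$ there are a length $N$, a drive $\lambda\in(0,1]$, and $r$ consecutive populations such that the stationary excitatory spike counts of any two of them on $[0,T)$ have*

$$\text{correlation}\ \ge1-\varepsilon,\qquad\text{covariance}\ \ge\tfrac15\,(N_ET/\tau_R)^2 .$$

The clock parameters do not depend on $r$. Theorem 3.1 therefore holds for all these chains with the same constants, while the unfiltered counts obey no common decay bound.

*Proof.* Write $n=N_E$, and consider only excitatory neurons. Their stationary voltages are never negative, so every synaptic kick that finds its target outside $\mathcal R$ makes it fire. Below, $o(1)$ refers to $n\to\infty$ and is uniform in $r$ and $\lambda$.

Call a population *primed* if each of its neurons has a pending kick, and *loaded* if each has at least $\sqrt n$ pending kicks.

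**Step 1: activity spreads.** Suppose that $x$ is primed at time $0$, and select one pending kick for each of its neurons. Independently for each neuron, with a fixed probability $p>0$, its recovery clock rings in $(0,T/2)$ and the selected kick arrives in $(T/2,T)$. Such a neuron fires before time $T$. Each kick sent by its first spike has delay greater than $T$ with probability $e^{-T/\tau_{EE}}$.

Hence each neuron in $x-1,x,x+1$ has, at time $T$, at least a $\operatorname{Binomial}(n,pe^{-T/\tau_{EE}})$ number of pending kicks. All three populations are then loaded with probability $1-\epsilon_n$, where $\epsilon_n\to0$. The events used for different $x$ depend on disjoint families of clocks and delays.

It follows that the loaded sites at multiples of $T$ dominate oriented bond percolation with parameter $q=1-\sqrt{\epsilon_n}$. Indeed, in that model a site has an open outgoing bond with probability $1-\epsilon_n$.

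We use two standard facts about this percolation model [2]. Its survival probability $\theta(q)$ tends to $1$ as $q\to1$. For supercritical $q$ and fixed $z$, the probability that $(0,0)$ is connected to $(2z,2j)$ tends to $\theta(q)^2$ as $j\to\infty$.

Both parities are occupied after the first step. So there is $k=k(r,n)$ such that, if $x$ is primed at time $0$ and $|y-x|\le r$, then $y$ is loaded at time $kT$ with probability $1-o(1)$. Take $N=r+2k+2$ and consider the $r$ central populations. The ends of the chain do not affect this comparison.

**Step 2: a loaded population fires at a nearly deterministic rate.** Suppose that $y$ is loaded at time $0$, and let $W=[s,s+T)$ with $T\le s\le2T$. For a neuron of $y$, cut $[0,s+T]$ at $s$ and at the rings of its recovery clock. With probability $1-o(1)$, each resulting interval contains the arrival of one of its initially pending kicks.

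On this event the neuron is refractory at the end of every interval. Its spike count in $W$ then equals its number of recovery rings in $W$. In all cases, the count is at most that number plus one. Summing over the neurons shows that the count of $y$ in $W$, divided by $nT/\tau_R$, converges to $1$ in probability, uniformly in $s$ and the loaded state.

**Step 3: the stationary counts follow one random variable.** Let $A$ be the event that a central population fires an excitatory spike in $[0,T)$. For central $y$, let $\xi_y$ be its excitatory count on $[0,T)$ divided by $nT/\tau_R$.

At the first spike witnessing $A$, the population that fires becomes primed. Apply Steps 1 and 2 from this stopping time, with the window $[(k+2)T,(k+3)T)$. By stationarity, there is $\epsilon_n'\to0$ such that

$$\mathbb P_\pi(|\xi_y-1|\le\epsilon_n')\ge(1-\epsilon_n')\,\mathbb P_\pi(A).$$

Off $A$ we have $\xi_y=0$. Also, $\xi_y$ is uniformly bounded in $L^4$, because the count is at most $n$ plus the number of recovery rings. Therefore

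$$\|\xi_y-\mathbf 1_A\|_2=o(1). \tag{4.1}$$

**Step 4: choice of the drive.** At $\lambda=1$, each neuron independently has a fixed positive probability of a recovery ring followed by $V_{\rm th}$ external kicks within $[0,T)$. So $\mathbb P_\pi(A)>1/2$ for large $n$.

Now fix $n$ and $N$. A neuron fires at mean rate at most $1/\tau_R$. Balancing the creation and removal of kicks bounds the mean number of pending kicks by $3n^2N\tau_{EE}/\tau_R$. Thus the invariant laws $\pi_\lambda$ are tight.

As $\lambda\to\lambda_0\in[0,1]$, the processes can be coupled to agree on any bounded time interval with probability tending to one, uniformly in the initial state. Every limit point of $\pi_\lambda$ is therefore invariant at $\lambda_0$. For $\lambda_0>0$, uniqueness shows that $\mathbb P_\pi(A)$ is continuous at $\lambda_0$.

At $\lambda_0=0$, the states without pending kicks form a closed set in which no spike occurs. This set can be reached from every state: let all kicks take effect before any recovery clock rings. It therefore carries every invariant law, and $\mathbb P_\pi(A)\to0$ as $\lambda\to0$.

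We can thus choose $\lambda$ with $\mathbb P_\pi(A)=1/2$. By (4.1), all variances and covariances of the central $\xi_y$ are $1/4+o(1)$. A sufficiently large $n$, independent of $r$, gives the theorem. ∎

### 4.2. Optimality of the logarithm for clocked chains

The proof of Theorem 3.1(b) applies to every clocked chain started by time $-r$. The next example shows that, in this class, $\sqrt{\log r}$ cannot be replaced by a function of larger order. It is a family of random average processes [3] with different drifts. Averaging over paths that rarely meet is in the spirit of [1].

**Theorem 4.2.** *For every large $r$ there is a clocked chain with $\Lambda=1$, $d=0$ and countably many states per block, started at time $-r$, with the following property. For some $|s|\le8\sqrt{\log r}$, the spike counts of block $0$ satisfy*

$$\big|\mathbb E\big[N_0([s,s+1))-N_0([0,1))\big]\big|\ge\tfrac14 .$$

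*Proof.* First use all blocks $b\ge0$. Each stores an integer polynomial $h_b(\gamma)$, initially zero. At a ring of block $b$, update

$$h_b\leftarrow1+(1-\gamma)h_b+\gamma h_{b+1}.$$

Let $\Theta_t=2\int_0^{1/2}h_0(\gamma)\,d\gamma$, evaluated at time $t$ after the start. We claim that

$$\mathbb E\Theta_t=t,\qquad\operatorname{Var}\Theta_t\le8\log t\quad(t\ge4). \tag{4.2}$$

Choose $\gamma$ uniformly in $[0,1/2]$, and run a walker backward in time from block $0$ to the starting time. At each ring of its current block, it scores one point and then steps right with probability $\gamma$. By the update rule, $\Theta_t$ is its expected score given the clocks.

The score minus the elapsed time is a martingale, so $\mathbb E\Theta_t=t$. Take two walkers with independent parameters and coins but the same clocks. The covariance of their scores is $\operatorname{Var}\Theta_t$. They score simultaneously at rate one exactly when they share a block, so this covariance is the expected time they spend together.

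Condition on their parameters $\gamma>\gamma'$. When they are together, the faster walker moves ahead at rate $\gamma(1-\gamma')$. It is then never caught with probability $1-\gamma'/\gamma$. If the slower walker moves ahead, they meet again almost surely. Their expected total time together is therefore

$$\frac1{(1-\gamma')(\gamma-\gamma')}\le\frac2{\gamma-\gamma'} .$$

The density of $|\gamma-\gamma'|$ is at most $4$. Hence

$$\operatorname{Var}\Theta_t\le\int_0^{1/2}4\min\{t,2/w\}\,dw=8+8\log(t/4)\le8\log t,$$

which proves (4.2).

Let block $0$ emit a spike at a ring if $\Theta>r$ just before that ring. Put $s_0=7\sqrt{\log r}$. For $4\le t\le2r$ and large $r$, the variance in (4.2) is at most $9\log r$. Chebyshev's inequality gives

$$\mathbb EN_0([s_0,s_0+1))\ge\frac{40}{49},\qquad\mathbb EN_0([-s_0-1,-s_0))\le\frac9{49}.$$

Only finitely many blocks influence block $0$ in bounded time, almost surely. So these means still differ by more than $1/2$ on a sufficiently long finite chain. One of them differs from $\mathbb EN_0([0,1))$ by at least $1/4$. ∎

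## 5. Conclusion

For a fixed number of rows and bounded drives, the spatial decay observed in [9] holds in every bounded frequency band away from zero, whatever the coupling strengths. The proof does not use the volatility of spike volley sizes proposed there as a mechanism. Randomness in the event times is enough. At frequency zero, decay uniform in the drives fails, and Corollary 3.3 shows that such a failure requires slow fluctuations of the local firing rate.

These results have limits. The exponent $\alpha$ from the proof is very small for realistic population sizes, so it does not explain the range of a few populations seen in the simulations. It also depends on the number of rows, so we obtain no decay estimate for growing square arrays. The drive in Theorem 4.1 depends on the distance, and the chain in Theorem 4.2 is not a neural field. Whether band-passed correlations decay exponentially for all parameters of the neural field chain remains open.
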